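\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\As}{\mathscr{A}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Ds}{\mathscr{D}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\Ff}{\mathfrak{F}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Eb}{\mathbb{E}}
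\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Img}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\sop}[1]{\big\|#1\big\|_{\rm sop}}

\title{Limits of Algebraic Reduction\\ for Metastable and Perturbed Lindblad Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic model reduction compresses a Lindblad generator with a completely positive, trace-preserving (CPTP) projector. We bound the accuracy that this method can reach when the projector is chosen freely and may be much larger than the slow sector. Errors are in trace norm, for the worst initial state. First, for every power of two $d\geq128$, we construct generators in arbitrarily large dimension $n$ that a $d$-level Lindblad model, with CPTP reduction and injection maps, reproduces with error at most $3/d+2e^{-t}$. For these generators, every CPTP projector whose matrix blocks have size at most $n/2$ gives error at least $1/4$ at every time $t\leq d/30$, whatever the reduced dynamics. Second, we consider perturbations of size $\eps$ of a fixed generator, assuming that they have steady states bounded below by a fixed positive multiple of the identity. A small unitary rotation of the projector onto the unperturbed center manifold then makes the compressed dynamics accurate to $O(\eps)$ for all times after the fast transient. This order is optimal. For a qubit coupled to a rapidly depolarized environment, it cannot be improved without keeping a block of almost the full dimension, although a two-level Lindblad model with CPTP maps is accurate to $O(\eps^2)$ from the end of the transient until time $\eps^{-2}$.
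\end{abstract}

\section{Introduction}

Many Markovian open quantum systems lose most of the information in their initial state quickly, and keep the rest for a long time. Engineered quantum memories, dissipative spin chains and metastable phases all behave in this way \cite{Zanardi,Macieszczak}. To simulate or interpret such a system, one looks for a smaller model of the surviving degrees of freedom, preferably one that is itself a quantum system.

Two kinds of \emph{model reduction} (MR) address this need. \emph{Adiabatic elimination} (AE) follows the slow invariant subspace of the generator \cite{Azouit}. Resummed to all orders, it is accurate uniformly in time \cite{Burgarth}, but its generator may fail to be of Lindblad form in every gauge \cite{Burgarth,Tokieda}. \emph{Algebraic} MR instead compresses the generator with a completely positive, trace-preserving (CPTP) projector, which always gives a Lindblad generator \cite{GTTV}. Grigoletto, Sarlette, Ticozzi and Viola \cite{GSTV} showed that projecting onto the center manifold is asymptotically exact. They also showed that the same projector can be kept under an analytic perturbation, with finite-time error bounds. They identify the choice of the algebra as the main difficulty, and ask whether the method extends to higher orders.

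Here we ask what can be gained from the best possible choice. The projector may depend on the generator in any way, and it may keep far more variables than there are slow modes. All errors are worst-case errors over initial states. We obtain two results.

(i) \emph{Metastability does not guarantee a useful algebraic reduction.} We construct systems of arbitrarily large dimension that have an accurate $d$-level Lindblad model with CPTP reduction and injection maps. The error of that model tends to zero with $1/d$ after the transient. Up to times of order $d$, however, any algebraic reduction that halves the Hilbert-space dimension has error at least $1/4$ (Theorem~\ref{thm:meta}).

(ii) \emph{In the perturbative regime, the time restriction can be removed, but the order of the error cannot be improved.} If the perturbed generators have uniformly full-rank steady states, a unitary dressing of the projector of \cite{GSTV} gives error $O(\eps)$ on all slow time scales at once (Theorem~\ref{thm:dressed}). In an example within this class, no algebraic reduction that discards a fixed fraction of the dimension has error $o(\eps)$ (Theorem~\ref{thm:order}).

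The closest earlier results concern almost idempotent channels. Kitaev \cite{Kitaev} proved that a channel with idempotency defect $\eta$ factors through a finite-dimensional $C^*$-algebra up to $O(\eta)$, and asked whether it is close to an idempotent channel. Li, Lin and Ragone \cite{LLR} obtained a distance $O(\eta^{1/3})$ for a bounded number of slow modes. They also showed that the exponent is sharp, and that no uniform bound exists without that restriction. These lower bounds concern projectors that approximate the evolution itself. They leave room for the natural remedy in MR, which is to enlarge the algebra and let the reduced dynamics damp the extra variables. Theorem~\ref{thm:meta} shows that this remedy can fail until almost nothing is discarded.

Our lower bounds use quantum expanders \cite{Hastings}. Algebraic obstructions to compressing states and measurements appear in \cite{KI,BRW}, and Wolff et al.\ \cite{Wolff} use the commutator inequality of an expander in their study of incompressibility. In our examples the slow dynamics \emph{can} be compressed by channels. The obstruction comes from asking that reduction undo injection exactly. On the positive side, Theorem~\ref{thm:dressed} has the all-time accuracy of \cite{Burgarth}, with a generator that is Lindblad by construction.

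Section~\ref{sec:setting} defines the size and the error of an algebraic reduction. Sections~\ref{sec:meta} and \ref{sec:pert} treat metastable and perturbed dynamics, respectively. Appendix~\ref{app:tools} states the two external results that we use, and Appendix~\ref{app:proofs} contains the proofs.

\section{Quantum dynamical semigroups and algebraic reductions}
\label{sec:setting}

\subsection{Semigroups and norms}

Let $\Hc\simeq\Cb^n$, and let $\Bf(\Hc)$ be its operator algebra. A Lindblad generator has the form
\[
\Lc(\rho)=-i[H,\rho]+\sum_k\big(L_k\rho L_k^\dag-\tfrac12\{L_k^\dag L_k,\rho\}\big).
\]
For example, $\Phi-\Ic$ is a Lindblad generator whenever $\Phi$ is CPTP. We call $\Lc$ \emph{unital} if $\Lc(\one)=0$. Its \emph{center manifold} is the span of the eigen-operators whose eigenvalues have zero real part. Its \emph{spectral gap} is the smallest nonzero decay rate $-\Re\lambda$ of an eigenvalue $\lambda$. The spectral projector onto the center manifold is CPTP \cite[Proposition 1]{GSTV}.

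We write $\|X\|$ and $\|X\|_{\tr}$ for the operator and trace norms. For an operator on a space of dimension $k$, we set
\[
\|X\|_2^2\equiv\tfrac1k\tr(X^\dag X),\qquad \Var(X)\equiv\|X\|_2^2-\big|\tfrac1k\tr X\big|^2 .
\]
For a Hermiticity-preserving super-operator $\Mc$, we use
\[
\sop{\Mc}\equiv\max_\rho\|\Mc(\rho)\|_{\tr},
\]
where $\rho$ ranges over density operators. This norm is submultiplicative, and $\|\Mc^\dag(Y)\|\leq\sop{\Mc}\|Y\|$ for Hermitian $Y$. It involves no ancilla, so our lower bounds also hold in diamond norm.

\subsection{Width and error of a reduction}

A CPTP projector $\Pc$ determines a decomposition
\begin{equation}
\Hc=\bigoplus_k(\Hc_{F,k}\otimes\Hc_{G,k})\oplus\Hc_R,
\label{eq:decomp}
\end{equation}
and factors as $\Pc=\Jc\Rc$ through the algebra $\check\As=\bigoplus_k\Bf(\Hc_{F,k})$; see Proposition~\ref{prop:structure}. The reduction map $\Rc$ and the injection map $\Jc$ are CPTP, and $\Rc\Jc=\Ic$. We call such a pair an \emph{algebraic reduction}. The compressed generator $\check\Lc\equiv\Rc\Lc\Jc$ generates a CPTP semigroup, because $e^{t\check\Lc}=\lim_{k\to\infty}(\Rc e^{t\Lc/k}\Jc)^k$.

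\begin{definition}
The \emph{width} of an algebraic reduction is $\max_k\dim\Hc_{F,k}$. Its \emph{error} for $\Lc$ at time $t$ is
\[
\err_t(\Pc)\equiv\inf_\Lambda\sop{e^{t\Lc}-\Jc\Lambda\Rc},
\]
where $\Lambda$ ranges over all Hermiticity-preserving linear maps on $\check\As$.
\end{definition}

Both definitions favor the reduced model. A bound on the width allows any number of blocks. The infimum includes $\Lambda=e^{t\check\Lc}$, as well as any corrected, time-dependent or non-positive reduced evolution.

Our lower bounds start from a simple observation: a reduction that discards part of the system has a nontrivial symmetry.

\begin{lemma}[Symmetry of a reduction]
\label{lem:symmetry}
Let $0<\kappa\leq1/2$, and let $\Pc=\Jc\Rc$ have width at most $(1-\kappa)n$. Suppose that $\one/n$ is within trace-norm distance $1/2$ of $\Img\Jc$. Then there is a Hermitian unitary $Z$, with $\Var(Z)\geq\kappa$, that commutes with every operator in $\Img\Jc$ and in $\Img\Rc^\dag$.
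\end{lemma}

\section{Metastable dynamics without a small algebraic reduction}
\label{sec:meta}

\subsection{The model}

Let $d\geq128$ be a power of two, and let $u_1,\dots,u_d$ be the expander unitaries on $\Cb^m$ of Proposition~\ref{prop:expander}. Define an isometry and a projection by
\[
W\equiv\frac1{\sqrt d}\sum_{i=1}^d|i\rangle\otimes u_i:\ \Cb^m\to\Cb^d\otimes\Cb^m,
\qquad \Pi\equiv\one-WW^\dag .
\]
The Hilbert space of the model is $\Hc\equiv\Img\Pi$, of dimension $n=(d-1)m$. It is a bipartite system from which a fraction $1/d$ of the dimensions has been removed.

Let $\tr_2$ be the partial trace over $\Cb^m$. The matrix $N\equiv\tr_2\Pi$ is invertible for large $m$. We define
\begin{equation}
\hat\Rc(\rho)\equiv\tr_2\rho,\qquad
\hat\Jc(\hat\rho)\equiv\Pi\big(N^{-1/2}\hat\rho N^{-1/2}\otimes\one\big)\Pi .
\label{eq:petz}
\end{equation}
Both maps are CPTP, the second being the Petz recovery map \cite{Petz} of the first. The full and reduced Lindblad generators are
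\begin{equation}
\Lc\equiv\hat\Jc\hat\Rc-\Ic,\qquad \hat\Lc\equiv\hat\Rc\hat\Jc-\Ic .
\label{eq:model}
\end{equation}
The generator $\Lc$ is unital, and
\begin{equation}
\Lc\hat\Jc=\hat\Jc\hat\Lc,\qquad \hat\Rc\Lc=\hat\Lc\hat\Rc .
\label{eq:intertwine}
\end{equation}
Thus the invariance equation of AE is solved exactly, by a CPTP injection and a Lindblad generator.

\subsection{The lower bound}

\begin{theorem}[Failure of algebraic reduction]
\label{thm:meta}
Let $0<\kappa\leq1/2$, and let $d\geq50/\kappa$ be a power of two. For all sufficiently large $m$, the unitaries $u_i$ can be chosen so that the model in Eqs.~\eqref{eq:petz}--\eqref{eq:model} has the following properties.
\begin{enumerate}
\item The $d$-level generator satisfies $\sop{\hat\Lc}\leq3/d$, and
\[
\sop{e^{t\Lc}-\hat\Jc e^{t\hat\Lc}\hat\Rc}\leq 3/d+2e^{-t}\qquad\text{for all }t\geq0 .
\]
\item Every algebraic reduction of width at most $(1-\kappa)n$ satisfies
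\[
\err_t(\Pc)\geq\sqrt{\kappa/8}\qquad\text{for all }0\leq t\leq d/30 .
\]
\end{enumerate}
\end{theorem}

For large $d$, consider the window $\log d\leq t\leq d/30$. There the $d$-level model has error at most $5/d$. An algebraic reduction with error below $1/4$ needs more than $n/2$ levels, and $n$ is unbounded at fixed $d$. Relaxing $\Rc\Jc=\Ic$ by only $3/d$ therefore changes the required dimension by an unbounded factor.

The slow observables are the compressions $\Pi(a\otimes\one)\Pi$. Their failure to form an algebra is small on average, but it is large in operator norm and it records the expander. The proof shows that any symmetry which nearly commutes with all of them is close to a scalar.

\begin{remark}[Choice of an unperturbed model]
The scheme of \cite{GSTV} produces a CPTP projector for every splitting $\Lc=\Lc_0+\Delta\Lc$. Theorem~\ref{thm:meta} therefore applies to every choice of $\Lc_0$. The obstruction occurs for a very simple spectrum: $\Lc$ has $d^2$ eigenvalues within $3/d$ of zero, and all its other eigenvalues equal $-1$.
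\end{remark}

\section{Perturbed models and dressed projectors}
\label{sec:pert}

\subsection{A reduction that is accurate on all time scales}

Fix a Lindblad generator $\Lc_0$ with at least one decaying mode. Let $\Delta$ be its spectral gap, and let $\Pc_0=\Jc_0\Rc_0$ be the spectral projector onto its center manifold $\Cs_0$. For a nearby generator $\Lc$, the reduced generator of \cite{GSTV} is $\Rc_0\Lc\Jc_0$. In the spirit of the Schrieffer--Wolff transformation \cite{SW}, we perform the same reduction in a rotated frame:
\begin{equation}
\Rc(\rho)\equiv\Rc_0(U^\dag\rho U),\qquad
\Jc(\check\rho)\equiv U\Jc_0(\check\rho)U^\dag,\qquad
\check\Lc\equiv\Rc\Lc\Jc .
\label{eq:dressed}
\end{equation}
For every unitary $U$, this is an algebraic reduction with the same reduced algebra as before.

\begin{theorem}[All-time algebraic reduction]
\label{thm:dressed}
For every $\mu>0$ there are $C,\eps_0>0$, depending only on $\Lc_0$ and $\mu$, with the following property. Let $\Lc$ be a Lindblad generator with $\eps\equiv\sop{\Lc-\Lc_0}\leq\eps_0$ that has a steady state $\sigma\geq\mu\one$. Then there is a unitary $U$, with $\|U-\one\|\leq C\eps$, such that the reduction in Eq.~\eqref{eq:dressed} satisfies, for all $t\geq0$,
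\begin{align}
\sop{e^{t\Lc}-\Jc e^{t\check\Lc}\Rc}&\leq C\big(\eps+e^{-\Delta t/2}\big),\label{eq:all}\\
\sop{\big(e^{t\Lc}-\Jc e^{t\check\Lc}\Rc\big)\Pc_0}&\leq C\eps .\label{eq:center}
\end{align}
\end{theorem}

The perturbation need not be analytic, and the center manifold may contain oscillations. The slow modes may decay at widely different rates, or not at all. The hypothesis on $\sigma$ holds with $\mu=1/n$ for all unital generators, including the disordered XXZ chain of \cite{GSTV}.

\begin{remark}[How the rotation is chosen]
A mode with decay rate $\gamma$ survives for a time $1/\gamma$. The proof constructs one algebra that lies within $O(\gamma)$ of each such observable, for all rates $\gamma$ simultaneously. The distance of a slow trajectory from this algebra then has a bounded time integral, so the error does not accumulate.
\end{remark}

\subsection{Case study: A qubit coupled to a depolarized environment}

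Let $\Hc=\Cb^2\otimes\Cb^m$, with $\Rc_0=\tr_2$, $\Jc_0(\check\rho)=\check\rho\otimes\one/m$ and $\Pc_0=\Jc_0\Rc_0$. Consider
\begin{equation}
\Lc=\Pc_0-\Ic+\eps\Vc,\qquad \Vc\equiv-i[V,\cdot\,],\qquad
V\equiv\sigma_x\otimes h_1+\sigma_y\otimes h_2 ,
\label{eq:qubit}
\end{equation}
where $0<\eps\leq1$ and $h_1,h_2$ are the traceless Hermitian matrices of Lemma~\ref{lem:pair}. This is a Hamiltonian perturbation of a generator whose center manifold is a single qubit. It is unital, so Theorem~\ref{thm:dressed} applies. The undressed generator $\Rc_0\Lc\Jc_0$ is zero.

To obtain a two-level model for comparison, define
\[
\Tc\equiv(\Ic-\eps\Vc)^{-1}=\int_0^\infty e^{-s}e^{s\eps\Vc}\,ds,\qquad
\hat\Jc\equiv\Tc\Jc_0,\quad \hat\Rc\equiv\Rc_0\Tc,\quad \hat\Lc\equiv\Rc_0\Tc\Jc_0-\Ic .
\]
The map $\Tc$ is an average of unitary channels. Hence $\hat\Jc$ and $\hat\Rc$ are CPTP, and $\hat\Lc$ is a Lindblad generator.

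\begin{theorem}[First order is optimal]
\label{thm:order}
There are absolute constants $c,C>0$ such that the following hold for the model in Eq.~\eqref{eq:qubit}, for all sufficiently large $m$.
\begin{enumerate}
\item For $0\leq t\leq\eps^{-2}$, we have $\sop{e^{t\Lc}-\hat\Jc e^{t\hat\Lc}\hat\Rc}\leq C(\eps^2+e^{-t/2})$.
\item Let $0<\kappa\leq1/2$, $\eps\leq c\kappa$ and $4\log(1/\eps)\leq t\leq\eps^{-2}$. Every algebraic reduction of width at most $(1-\kappa)n$ satisfies
\[
\err_t(\Pc)\geq c\kappa\eps .
\]
\item Under the hypotheses of point 2, we also have
\[
\max_{s\in\{0,t\}}\ \inf_\Lambda\sop{(e^{s\Lc}-\Jc\Lambda\Rc)\Pc_0}\geq c\kappa\eps .
\]
\end{enumerate}
\end{theorem}

Points 2 and 3 show that the order $\eps$ is optimal in Eqs.~\eqref{eq:all} and \eqref{eq:center}, respectively. To first order, the slow states are $A\otimes\one-i\eps[V,A\otimes\one]$, up to normalization, while the slow observables are $A\otimes\one+i\eps[V,A\otimes\one]$. The two families are rotated in opposite directions. Independent maps $\hat\Jc$ and $\hat\Rc$ can follow both rotations. A single algebra that follows both must nearly contain their difference, and hence $h_1$ and $h_2$.

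\section{Conclusions and outlook}

For perturbations with uniformly full-rank steady states, these results answer the higher-order question of \cite{GSTV}. Dressing the projector captures slow processes of every order, with error $O(\eps)$ uniformly in time. No algebraic reduction that discards a fixed fraction of the dimension can improve that order in general. Outside the perturbative regime, such reductions can have constant error even when a small and accurate quantum model exists.

Three limitations remain. We have not proved Theorem~\ref{thm:dressed} without the lower bound on the steady state, so it does not cover systems that relax to a pure state. Its constant comes from a compactness argument and is not explicit. Finally, our examples use random unitaries and have no geometric locality. It would be useful to know whether local many-body generators can show the same separation.

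\appendix

\section{Mathematical complements}
\label{app:tools}

We use the standard structure theorem for idempotent channels; see \cite[Theorem 1.2 and Eqs.~(1.3)--(1.4)]{Kitaev}.

\begin{proposition}[CPTP projectors]
\label{prop:structure}
For every CPTP projector $\Pc$, there are a decomposition as in Eq.~\eqref{eq:decomp} and states $\tau_k$ on $\Hc_{G,k}$ such that $\Pc=\Jc\Rc$, with
\[
\Jc\Big(\bigoplus_kA_k\Big)=\bigoplus_k(A_k\otimes\tau_k)\oplus0,\qquad
\Rc^\dag\Big(\bigoplus_kA_k\Big)=\bigoplus_k(A_k\otimes\one)\oplus\Psi\Big(\bigoplus_kA_k\Big).
\]
Here $\Psi$ is a unital completely positive map into $\Bf(\Hc_R)$.
\end{proposition}

The second result is due to Hastings \cite{Hastings}.

\begin{proposition}[Quantum expanders]
\label{prop:expander}
Fix an even $d\geq4$ and a number $\lambda>2\sqrt{d-1}/d$. Let $u_1,\dots,u_{d/2}$ be independent Haar unitaries on $\Cb^m$, and set $u_{i+d/2}=u_i^\dag$ and $\Theta(z)\equiv\frac1d\sum_{i=1}^du_i^\dag zu_i$. With probability tending to one as $m\to\infty$, we have $\|\Theta(z)\|_2\leq\lambda\|z\|_2$ for all traceless $z$.
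\end{proposition}

For $i\neq j$, the matrix $u_iu_j^\dag$ is a Haar unitary or the square of one, so $\Eb|\tr u_iu_j^\dag|^2\leq2$. Consequently, the $d\times d$ Gram matrix $G_{ij}\equiv\frac1m\tr(u_iu_j^\dag)$ tends to $\one$ in probability.

\begin{lemma}[An expanding Hermitian pair]
\label{lem:pair}
For all sufficiently large $m$, there are traceless Hermitian $h_1,h_2\in\Bf(\Cb^m)$, with $\|h_j\|\leq1/2$, such that every $z\in\Bf(\Cb^m)$ satisfies
\[
\Var(z)\leq400\big(\|[z,h_1]\|_2^2+\|[z,h_2]\|_2^2\big).
\]
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:expander} with $d=4$ and $\lambda=0.9$. Expanding the squares gives
\[
\sum_{j=1,2}\|[z,u_j]\|_2^2=\tfrac4m\tr\big[z^\dag(z-\Theta(z))\big]\geq0.4\Var(z).
\]
Write $u_j=e^{ik_j}$ with $k_j$ Hermitian and $\|k_j\|\leq\pi$. Let $h_j$ be the traceless part of $k_j/(4\pi)$. Then $\|[z,u_j]\|_2\leq\|[z,k_j]\|_2=4\pi\|[z,h_j]\|_2$, and $16\pi^2/0.4<400$.
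\end{proof}

\section{Proofs and technical results}
\label{app:proofs}

\begin{proof}\textbf{[Lemma~\ref{lem:symmetry}]}
Let $|g\rangle$ run over an eigenbasis of each $\tau_k$. The subspaces $\Hc_{F,k}\otimes|g\rangle$, together with $\Hc_R$, form an orthogonal decomposition of $\Hc$. By Proposition~\ref{prop:structure}, all operators in $\Img\Jc$ and $\Img\Rc^\dag$ are block diagonal in this decomposition.

Operators in $\Img\Jc$ vanish on $\Hc_R$, so the distance hypothesis gives $\dim\Hc_R\leq n/2$. Each block $b$ therefore has relative dimension $p_b\leq1-\kappa$. Let $Z$ act on the blocks by independent uniform signs. Then $\Eb(\tr Z/n)^2=\sum_bp_b^2\leq1-\kappa$, and some choice of signs has $\Var(Z)\geq\kappa$.
\end{proof}

\begin{proof}\textbf{[Theorem~\ref{thm:meta}]}
Choose the unitaries so that Proposition~\ref{prop:expander} holds with $\lambda=2/\sqrt d$, and so that $G\to\one$ as $m\to\infty$. Set $B\equiv WW^\dag$. Its partial traces are $\tr_1B=\one$ and $\tr_2B=mG/d$. In particular, $N=m(\one-G/d)$.

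\smallskip
\emph{Point 1.} For a state $\hat\rho$ on $\Cb^d$, put $\rho'\equiv mN^{-1/2}\hat\rho N^{-1/2}$. Expanding $\Pi=\one-B$ gives
\[
\hat\Rc\hat\Jc(\hat\rho)=\rho'-\tfrac1d\{G,\rho'\}+\tfrac1m\tr_2\big[B(\rho'\otimes\one)B\big].
\]
As $m\to\infty$, the sum of the first two terms tends to $\frac{d-2}{d-1}\hat\rho$. The last term is positive, and its trace $\tr(G\rho')/d$ tends to $1/(d-1)$. Both limits are uniform in $\hat\rho$. Hence $\sop{\hat\Lc}\leq2/(d-1)+o(1)$, which is at most $3/d$ for large $m$.

With $\Phi\equiv\hat\Jc\hat\Rc$, we have
\[
\hat\Jc e^{t\hat\Lc}\hat\Rc-e^{t\Lc}=e^{-t}\sum_{k\geq0}\frac{t^k}{k!}\big(\Phi^{k+1}-\Phi^k\big).
\]
The difference in parentheses has norm at most $2$ for $k=0$. For $k\geq1$, it equals $\Phi^{k-1}\hat\Jc\hat\Lc\hat\Rc$ and has norm at most $3/d$. This proves point 1.

\smallskip
\emph{Point 2.} Let $\delta\equiv\sop{e^{t\Lc}-\Jc\Lambda\Rc}$. We may assume $\delta\leq1/2$. Since $\Lc$ is unital, Lemma~\ref{lem:symmetry} provides a symmetry $Z$ on $\Hc$.

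Let $a$ range over the $d^2$ Pauli strings on $\Cb^d$. We identify $a$ with $a\otimes\one$, and put $X_a\equiv\hat\Rc^\dag(a)=\Pi a\Pi$. By Eq.~\eqref{eq:intertwine}, $X_a=e^{t\Lc^\dag}(Y)$ for $Y=\hat\Rc^\dag e^{-t\hat\Lc^\dag}(a)$. This operator is Hermitian, with $\|Y\|\leq e^{3t/d}\leq e^{1/10}$. Thus $X_a$ is within $e^{1/10}\delta$ of $\Img\Rc^\dag$, and
\begin{equation}
\|[Z,X_a]\|\leq\theta\equiv2e^{1/10}\delta .
\label{eq:comm}
\end{equation}

Extend $Z$ by zero to $\Cb^d\otimes\Cb^m$. On this larger space, $\Var(Z)\geq(1-1/d)\kappa$. Averaging over the Pauli strings defines $\bar Z\equiv\Eb_a\,aZa=\one\otimes z$. This average is an orthogonal projection for $\|\cdot\|_2$, so
\begin{equation}
\Var(Z)=\|Z-\bar Z\|_2^2+\Var(z),\qquad
\|Z-\bar Z\|_2^2=\tfrac12\Eb_a\|[Z,a]\|_2^2 .
\label{eq:twirl}
\end{equation}
We bound the two contributions separately.

The three terms in $[Z,a]=[Z,X_a]+ZaB-BaZ$ occupy different blocks with respect to $\Pi$ and $B$. Since $\|B\|_2^2=1/d$, it follows that
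\begin{equation}
\|Z-\bar Z\|_2^2\leq\theta^2/2+1/d .
\label{eq:first}
\end{equation}

Next, $\tr_1B=\one$ implies $\Eb_a\,a\Pi a=(1-1/d)\one$. As $Z\Pi=Z$ and $ZW=0$, we get $\Eb_a\,ZX_aaW=0$. Therefore
\[
\Pi\bar ZW=\Eb_a\,X_aZaW=\Eb_a\,[X_a,Z]\,aW ,
\]
and Eq.~\eqref{eq:comm} gives $\|\Pi\bar ZW\|\leq\theta$. On the other hand, $W^\dag(\one\otimes z)W=\Theta(z)$, so
\[
(\Pi\bar ZW)^\dag(\Pi\bar ZW)=\Theta(z^2)-\Theta(z)^2 .
\]
Taking the normalized trace and using the expander property, we find
\begin{equation}
\theta^2\geq\|z\|_2^2-\|\Theta(z)\|_2^2\geq(1-4/d)\Var(z).
\label{eq:second}
\end{equation}

Equations~\eqref{eq:twirl}--\eqref{eq:second} yield
\[
\Big(1-\frac1d\Big)\kappa-\frac1d\leq\Big(\frac12+\frac1{1-4/d}\Big)\theta^2 .
\]
Since $d\geq50/\kappa\geq100$, the left side is at least $0.97\kappa$. The right side is at most $1.55\,\theta^2\leq7.6\,\delta^2$. Hence $\delta^2\geq\kappa/8$.
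\end{proof}

\begin{proof}\textbf{[Theorem~\ref{thm:dressed}]}
Let $\Pc_\eps$ be the spectral projector of $\Lc$ for the eigenvalues with real part larger than $-\Delta/2$. Contour integration gives $\Pc_\eps=\Pc_0+O(\eps)$ and $e^{t\Lc}(\Ic-\Pc_\eps)=O(e^{-\Delta t/2})$, uniformly for small $\eps$. It is therefore enough to find $U=\one+O(\eps)$ with
\begin{equation}
\sup_{t\geq0}\sop{e^{t\Lc}\Pc_\eps-\Jc e^{t\check\Lc}\Rc}=O(\eps).
\label{eq:goal}
\end{equation}

For $\eps=0$, the choice $U=\one$ is exact. If no uniform constants existed, there would be a sequence of admissible generators, with $0<\eps\to0$, along which the best constant diverges. We will prove Eq.~\eqref{eq:goal} along a subsequence of any sequence with $\eps\to0$, which gives a contradiction. We suppress the sequence index. Limits and constants refer to this subsequence, and all statements hold from some index on. The dimension is fixed, so the choice of norm is immaterial.

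\smallskip
\emph{Step 1: Separating the time scales.}
We use the Heisenberg generator $\Gc\equiv\Lc^\dag$. List its decay rates in decreasing order. Pass to a subsequence on which each rate is always zero or always positive, and every ratio of positive rates converges in $[0,\infty]$. The eigenvalues then split into clusters $j=0,\dots,s$, with rates comparable to numbers $\gamma_j$ such that
\[
\gamma_0=1,\qquad \gamma_{j+1}/\gamma_j\to0,\qquad \gamma_s=0 .
\]
Cluster $0$ contains the fast modes, and cluster $s$ the undamped ones.

Let $\Qc_j$ be the spectral projector of cluster $j$. Put $\Sc_j\equiv\sum_{i\geq j}\Qc_i$ and $\Ds_j\equiv\Img\Sc_j$. These projectors preserve Hermiticity, and $\Sc_1=\Pc_\eps^\dag$. The real part of the trace of the super-operator $\Gc\Sc_1$ vanishes at $\eps=0$, so it is $O(\eps)$. It follows that $\gamma_1=O(\eps)$.

The inner product $\langle X,Y\rangle\equiv\tr(\sigma X^\dag Y)$ defines a norm uniformly equivalent to $\|\cdot\|$, because $\sigma\geq\mu\one$. Define
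\[
\Gamma(X,Y)\equiv\Gc(XY)-\Gc(X)Y-X\Gc(Y)=\sum_k[X^\dag,L_k]^\dag[Y,L_k].
\]
Stationarity of $\sigma$ gives
\begin{equation}
-2\Re\langle X,\Gc X\rangle=\tr\big[\sigma\,\Gamma(X^\dag,X)\big]\geq0 .
\label{eq:dissipative}
\end{equation}
On a $\Gc$-invariant subspace, the trace of this nonnegative quadratic form is twice the sum of the decay rates in that subspace. The form is thus $O(\gamma_j)\|X\|^2$ on $\Ds_j$. Using $\sigma\geq\mu\one$, the Cauchy--Schwarz inequality and Gr\"onwall's inequality, we obtain, for $X,Y\in\Ds_j$ and $t\geq0$,
\begin{equation}
\|\Gamma(X,Y)\|\leq C\gamma_j\|X\|\|Y\|,\qquad
\|e^{-t\Gc}X\|\leq Ce^{C\gamma_jt}\|X\| .
\label{eq:slow}
\end{equation}

We next show that the $\Sc_j$ are bounded. For $\Re\lambda<0$, Eq.~\eqref{eq:dissipative} implies that $(\Gc-\lambda)(\Gc+\bar\lambda)^{-1}$ is a contraction for $\langle\cdot,\cdot\rangle$. Let $\Mc$ be the product of these contractions over the eigenvalues in clusters $i<j$, with algebraic multiplicity. Then $\Mc=\Mc\Sc_j$. An eigenvalue $\lambda'$ of $\Gc$ on $\Ds_j$ satisfies
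\[
\Big|\frac{\lambda'-\lambda}{\lambda'+\bar\lambda}\Big|\geq
\frac{|\Re\lambda|-|\Re\lambda'|}{|\Re\lambda|+|\Re\lambda'|}\to1 .
\]
So $\Mc|_{\Ds_j}$ is a contraction whose determinant tends to one in modulus. Its inverse is bounded, and hence so is $\Sc_j=(\Mc|_{\Ds_j})^{-1}\Mc$. Passing to a further subsequence, we may assume that every $\Sc_j$ converges.

Finally, for $j<s$, put $\Gc|_{\Img\Qc_j}$ in upper triangular form in an orthonormal basis. Its strictly upper triangular part is $O(\gamma_j)$, by the bound on the form in Eq.~\eqref{eq:dissipative}. The Dyson expansion in this part terminates, and gives
\begin{equation}
\|e^{t\Gc}\Qc_j\|\leq Ce^{-c\gamma_jt},\qquad t\geq0 .
\label{eq:decay}
\end{equation}

\smallskip
\emph{Step 2: Products of slow observables.}
Let $X,Y\in\Ds_j$ and $i<j$, and write $X_t\equiv e^{-t\Gc}X$ and $Y_t\equiv e^{-t\Gc}Y$. The function $e^{t\Gc}\Qc_i(X_tY_t)$ has derivative $e^{t\Gc}\Qc_i\Gamma(X_t,Y_t)$. It tends to zero as $t\to\infty$, by Eqs.~\eqref{eq:slow} and \eqref{eq:decay} and because $\gamma_j/\gamma_i\to0$. Integrating the derivative, we obtain
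\begin{equation}
\|\Qc_i(XY)\|\leq C\,\frac{\gamma_j}{\gamma_i}\,\|X\|\|Y\| .
\label{eq:product}
\end{equation}
In particular, $\Ds_s$ is a unital $*$-algebra.

For $1\leq j<s$, define a norm on $\Bf(\Hc)$ by
\[
|X|_j\equiv\|\Sc_jX\|+\sum_{i<j}\frac{\gamma_i}{\gamma_j}\|\Qc_iX\| .
\]
We claim that, for all $X$ and $Y$,
\begin{equation}
|XY|_j\leq C\big(|X|_j\|Y\|+\|X\||Y|_j\big).
\label{eq:leibniz}
\end{equation}
Decompose $X=\sum_{i\leq j}X^{(i)}$, with $X^{(i)}=\Qc_iX$ for $i<j$ and $X^{(j)}=\Sc_jX$, and do the same for $Y$. If $i\leq i'$, both $X^{(i)}$ and $Y^{(i')}$ belong to $\Ds_i$. Apply Eq.~\eqref{eq:product} to the components of their product in clusters $l<i$, and use boundedness of the projectors for the other components. This gives
\[
|X^{(i)}Y^{(i')}|_j\leq C\frac{\gamma_i}{\gamma_j}\|X^{(i)}\|\|Y\|\leq C|X|_j\|Y\| .
\]
The case $i>i'$ is symmetric, and summing proves the claim.

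For $1\leq j<s$, let $\Ff_j$ be the set of convergent operator sequences with $|X|_j=O(1)$. Let $\Ff_s$ be the set of convergent sequences in $\Ds_s$. These sets are unital $*$-algebras, with $\Ff_{j+1}\subseteq\Ff_j$. They have two further properties.
\begin{itemize}
\item[(a)] Taking limits maps $\Ff_j$ onto $\As_j\equiv\Img(\lim\Sc_j)$, since $A\in\As_j$ is the limit of $\Sc_jA$. Hence the $\As_j$ form a decreasing chain of unital $*$-algebras. Moreover, $\dim\As_j=\dim\Ds_j$ and $\As_1=\Img\Pc_0^\dag$.
\item[(b)] If $Y\in\Ff_j$ tends to zero, then $(\one+Y)^{-1/2}\in\Ff_j$. This is clear for $j=s$. For $j<s$, Eq.~\eqref{eq:leibniz} with $C\geq1$ gives $|Y^k|_j\leq(2C\|Y\|)^{k-1}|Y|_j$, so the binomial series is bounded in $|\cdot|_j$.
\end{itemize}

\smallskip
\emph{Step 3: One algebra for all scales.}
A \emph{lift} of $\As_j$ is a unital $*$-homomorphism $\pi:\As_j\to\Ff_j$ with $\pi(A)\to A$. We construct lifts using two standard arguments from the perturbation theory of operator algebras, the correction of matrix units and the averaging of intertwiners \cite{Glimm,Christensen}. Property (b) ensures that both stay inside $\Ff_j$.

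Choose matrix units for $\As_j$, and lift the diagonal ones in turn. Let $p$ be the sum of the projections already constructed, and let $e$ be the next diagonal unit. Set $x\equiv(\one-p)\Sc_j(e)(\one-p)$. This sequence is Hermitian and tends to $e$. Therefore
\[
\tilde e\equiv\tfrac12\Big(\one+(2x-\one)\big[(2x-\one)^2\big]^{-1/2}\Big)
\]
is a projection in $\Ff_j$ that is orthogonal to $p$ and tends to $e$. The sum of all these projections is a projection tending to $\one$, so it equals $\one$.

Within each matrix block, put
\[
y_a\equiv\tilde e_{aa}\Sc_j(e_{a1})\tilde e_{11},\qquad
v_a\equiv y_a\big(\one-\tilde e_{11}+y_a^\dag y_a\big)^{-1/2}\in\Ff_j .
\]
Then $v_a^\dag v_a=\tilde e_{11}$. The projection $v_av_a^\dag$ lies below $\tilde e_{aa}$ and has the same limit, so the two are equal. Thus $e_{ab}\mapsto v_av_b^\dag$ defines a lift.

We now make the lifts compatible. Let $\pi'$ be a lift of $\As_{j+1}$ and $\pi''$ a lift of $\As_j$. Using Haar measure on the unitary group of $\As_{j+1}$, set
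\[
Y\equiv\int\pi'(u)\,\pi''(u^\dag)\,du .
\]
This is a finite linear combination of products, so $Y\in\Ff_j$. It tends to $\one$, and $\pi'(A)Y=Y\pi''(A)$ for $A\in\As_{j+1}$. The unitary $\pol(Y)\equiv Y(Y^\dag Y)^{-1/2}$ has the same three properties. Conjugating $\pi''$ by $\pol(Y)$ therefore gives a lift of $\As_j$ that extends $\pi'$. By downward induction from $j=s$, there is a lift $\pi$ of $\As_1$ such that
\begin{equation}
\pi(\As_j)\subseteq\Ff_j\qquad\text{for all }1\leq j\leq s .
\label{eq:nested}
\end{equation}

\smallskip
\emph{Step 4: The dressing.}
For unitary $u\in\As_1$, we have $\pi(u)=\Sc_1\pi(u)+O(\gamma_1)=\Pc_0^\dag\pi(u)+O(\eps)$. Averaging over the unitary group of $\As_1$ gives
\[
Y\equiv\int\pi(u)u^\dag\,du=y+O(\eps)\qquad\text{for some }y\in\As_1 .
\]
Both $Y$ and $y$ tend to $\one$, and $\pol$ is Lipschitz near $\one$. Hence $U\equiv\pol(Y)\pol(y)^\dag=\one+O(\eps)$. Conjugation by $\pol(Y)$ implements $\pi$, and $\pol(y)\in\As_1$, so $U\As_1U^\dag=\pi(\As_1)$.

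Use this $U$ in Eq.~\eqref{eq:dressed}, and let $\Ec\equiv(\Jc\Rc)^\dag$. This is a projector onto $\pi(\As_1)$, and $\Ec=\Pc_0^\dag+O(\eps)$. We claim that
\begin{equation}
\|(\Ic-\Ec)\Sc_j\|\leq C\gamma_j,\qquad 0\leq j\leq s .
\label{eq:distance}
\end{equation}
The case $j=0$ is immediate. Suppose that the claim holds below $j$, and let $A\in\As_j$. Since $(\Ic-\Ec)\pi(A)=0$, we have
\[
(\Ic-\Ec)\Sc_j\pi(A)=-\sum_{i<j}(\Ic-\Ec)\Sc_i\,\Qc_i\pi(A).
\]
By the induction hypothesis and Eq.~\eqref{eq:nested}, each term has norm at most $C\gamma_i(\gamma_j/\gamma_i)\|A\|$. The map $A\mapsto\Sc_j\pi(A)$ from $\As_j$ to $\Ds_j$ tends to the inclusion of $\As_j$ in $\Bf(\Hc)$. The dimensions agree, so this map is onto and has a bounded inverse. This proves Eq.~\eqref{eq:distance}.

\smallskip
\emph{Step 5: Comparing the evolutions.}
Equations~\eqref{eq:decay} and \eqref{eq:distance} give
\begin{equation}
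\|(\Ic-\Ec)e^{t\Gc}\Sc_1\|\leq C\sum_{1\leq j<s}\gamma_je^{-c\gamma_jt}.
\label{eq:leak}
\end{equation}
The right side is $O(\eps)$ at all times, and its integral over $[0,\infty)$ is $O(1)$.

Let $\Kc_t\equiv(\Jc e^{t\check\Lc}\Rc)^\dag$. These maps are unital and completely positive, hence uniformly bounded. They satisfy $\Kc_0=\Ec$, $\Kc_t=\Kc_t\Ec$ and $\dot\Kc_t=\Kc_t\Gc\Ec$. Differentiating $\Kc_{t-\tau}e^{\tau\Gc}\Sc_1$ in $\tau$ yields
\[
\Ec e^{t\Gc}\Sc_1-\Kc_t\Sc_1=\int_0^t\Kc_{t-\tau}\,\big[\Ec\Gc(\Ic-\Ec)\big]\,(\Ic-\Ec)e^{\tau\Gc}\Sc_1\,d\tau .
\]
The factor in square brackets is $O(\eps)$, because $\Pc_0$ commutes with $\Lc_0$. By Eq.~\eqref{eq:leak}, the integral is $O(\eps)$ uniformly in $t$. We also have $(\Ic-\Ec)e^{t\Gc}\Sc_1=O(\eps)$ and $\Kc_t(\Ic-\Sc_1)=\Kc_t\Ec(\Ic-\Sc_1)=O(\eps)$. Combining these three bounds gives $e^{t\Gc}\Sc_1-\Kc_t=O(\eps)$, which is the adjoint of Eq.~\eqref{eq:goal}.
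\end{proof}

\begin{proof}\textbf{[Theorem~\ref{thm:order}]}
All constants in this proof are absolute. We have $\sop{\Vc}\leq2$, and $\Rc_0\Vc\Jc_0=0$ because the $h_j$ are traceless. The identity $\Tc=\Ic+\eps\Vc+\eps^2\Vc^2\Tc$ then gives $\sop{\hat\Lc}\leq4\eps^2$.

\smallskip
\emph{Point 1.} Let $\Qc\equiv\Ic-\Pc_0$. Integrating the relation $\Qc\Lc=-\Qc+\eps\Qc\Vc$ along the evolution gives $\Qc e^{t\Lc}=O(\eps+e^{-t})$. Since $\Rc_0\Vc=\Rc_0\Vc\Qc$, it follows that
\begin{equation}
\Rc_0\Vc e^{t\Lc}=O(\eps+e^{-t}),\qquad
(\hat\Rc-\Rc_0)e^{t\Lc}=O(\eps^2+\eps e^{-t}).
\label{eq:fast}
\end{equation}
From $\Lc=\Pc_0-\Tc^{-1}$ we obtain $\hat\Rc\Lc=\hat\Lc\Rc_0=\hat\Lc\hat\Rc-\hat\Lc(\hat\Rc-\Rc_0)$. Duhamel's formula and Eq.~\eqref{eq:fast} therefore give
\begin{equation}
\hat\Rc e^{t\Lc}=e^{t\hat\Lc}\hat\Rc+O(\eps^4t+\eps^3).
\label{eq:reduced}
\end{equation}

Now set $\Mc_t\equiv(\Ic-\hat\Jc\Rc_0)e^{t\Lc}$. We have $\Lc=-\Tc^{-1}(\Ic-\hat\Jc\Rc_0)$ and $\Rc_0\Lc=\eps\Rc_0\Vc$, so
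\[
\dot\Mc_t=-\Tc^{-1}\Mc_t-\eps\hat\Jc\Rc_0\Vc e^{t\Lc}.
\]
Since $e^{-t\Tc^{-1}}=e^{-t}e^{t\eps\Vc}$ has norm $e^{-t}$, Eq.~\eqref{eq:fast} implies $\Mc_t=O(\eps^2+e^{-t/2})$. Point 1 follows by inserting Eqs.~\eqref{eq:fast} and \eqref{eq:reduced} into $e^{t\Lc}=\Mc_t+\hat\Jc\Rc_0e^{t\Lc}$.

\smallskip
\emph{Point 2.} Let $\delta\equiv\sop{e^{t\Lc}-\Jc\Lambda\Rc}$. We may assume $\delta\leq1/2$, and take $Z$ from Lemma~\ref{lem:symmetry}. In the stated time window,
\[
e^{t\Lc}=\hat\Jc e^{t\hat\Lc}\hat\Rc+O(\eps^2),\qquad
\sop{e^{-t\hat\Lc}}\leq e^4,\qquad
\hat\Rc\Jc_0=\Rc_0\hat\Jc=\Ic+O(\eps^2).
\]
For a Pauli matrix $A$, it follows that
\begin{align*}
e^{t\Lc}\Jc_0e^{-t\hat\Lc}(A)&=\tfrac1m\big(A\otimes\one-i\eps[V,A\otimes\one]\big)+O(\eps^2)
&&\text{in trace norm},\\
e^{t\Lc^\dag}\Rc_0^\dag e^{-t\hat\Lc^\dag}(A)&=A\otimes\one+i\eps[V,A\otimes\one]+O(\eps^2)
&&\text{in operator norm}.
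\end{align*}
In these respective norms, the left sides are within $O(\delta)$ of $\Img\Jc$ and $\Img\Rc^\dag$. Both spaces commute with $Z$. Hence, for both signs,
\begin{equation}
\tfrac1n\big\|\big[Z,\,A\otimes\one\pm i\eps[V,A\otimes\one]\big]\big\|_{\tr}=O(\delta+\eps^2).
\label{eq:signs}
\end{equation}

Put $\beta\equiv\delta/\eps+\eps$. Adding and subtracting the two operators shows that $\frac1n\|[Z,Y]\|_{\tr}=O(\beta)$ for $Y=A\otimes\one$ and for $Y=[V,A\otimes\one]$. Since
\[
[V,\sigma_y\otimes\one]=2i\,\sigma_z\otimes h_1,\qquad
[V,\sigma_x\otimes\one]=-2i\,\sigma_z\otimes h_2,
\]
the product rule for commutators gives the same bound for $Y=\one\otimes h_j$. The inequality $\|X\|_2^2\leq\frac1n\|X\|\|X\|_{\tr}$ then gives $\|[Z,Y]\|_2^2=O(\beta)$ for all these $Y$.

Let $\one\otimes z$ be the average of $Z$ under the Pauli matrices of the qubit. Averaging is a contraction and commutes with multiplication by $\one\otimes h_j$, so $\|[z,h_j]\|_2^2=O(\beta)$. Equation~\eqref{eq:twirl}, with $d=2$, and Lemma~\ref{lem:pair} now give
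\[
\kappa\leq\Var(Z)\leq C_1(\delta/\eps+\eps)
\]
for an absolute constant $C_1\geq1$. Set $c=1/(2C_1)$. Then $\eps\leq c\kappa$ implies $\delta\geq c\kappa\eps$.

\smallskip
\emph{Point 3.} Suppose that both errors are at most $\delta\leq1/2$. Lemma~\ref{lem:symmetry} still applies, since $\one/n\in\Cs_0$. The bound with the minus sign in Eq.~\eqref{eq:signs} used only inputs from $\Cs_0$, so it still holds. The error at time zero gives $\frac1n\|[Z,A\otimes\one]\|_{\tr}=O(\delta)$. These two bounds give the same $O(\beta)$ estimates as before, and the argument concludes as in point 2, after enlarging $C_1$ if necessary.
\end{proof}

\end{document}
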